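# Convexity of chance constrained geometric optimization with dependent rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study geometric programs with a joint chance constraint whose rows may be arbitrarily correlated. The coefficients are affine functions of a smooth strongly log-concave vector, such as a normal vector, conditioned to stay above positive lower bounds. The scale matrix of each single row is entrywise nonnegative or nonsingular. We prove that, above an explicit probability level, the feasible set is convex and the probability function is log-concave in logarithmic variables. For normal coefficients with nonnegative correlations inside each row, this level is at most 2.32 times the expected largest upward deviation of a coefficient relative to its lower bound, divided by the probability of the conditioning event. The constant cannot be taken below 1. Above the same level, convexity persists under Kullback–Leibler and Wasserstein ambiguity of any radius. On a box, the nominal and Kullback–Leibler problems can be solved approximately in randomized polynomial time. Examples show that none of the three distributional assumptions can be dropped.

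**Keywords:** Chance constraints; Geometric programming; Dependent rows; Log-concavity; Distributionally robust optimization

## 1 Introduction

A geometric program has the form

$$(GP)\qquad \min_{t\in\mathbb R^M_{++}} g_0(t)\quad\text{s.t.}\quad g_k(t)\le 1,\ k=1,\dots,K,\qquad g_k(t)=\sum_{i=1}^{I_k}c_i^k\prod_{j=1}^M t_j^{a_{ij}^k},$$

with nonnegative coefficients $c_i^k$. It is convex in the variables $r_j=\log t_j$ (Boyd et al., 2007).

**Example:** In shape optimization, one maximizes the volume $t_1t_2t_3$ of a box subject to a wall constraint $c^1_1t_1t_2+c^1_2t_1t_3\le1$ and a floor constraint $c^2_1t_2t_3\le 1$. If the coefficients are unit costs divided by budgets, all three move with the same material prices. The two rows are then dependent.

We keep the exponents deterministic and let $c=(c^1,\dots,c^K)\in\mathbb R^N$ be random, where $N=I_1+\dots+I_K$. For a known distribution $F^0$ and a level $p=1-\epsilon$, the joint chance constrained program is

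$$(JSGP)\qquad \min_t\ g_0(t)\quad\text{s.t.}\quad \mathbb P_{F^0}\big(g_k(t)\le1,\ k=1,\dots,K\big)\ge p.$$

Its distributionally robust version, studied by Liu, Lisser and Chen (2019), is

$$(JRGP)\qquad \min_t\ \sup_{F_0\in\mathcal F_0}\mathbb E_{F_0}[g_0(t)]\quad\text{s.t.}\quad \inf_{F\in\mathcal F}\mathbb P_F\big(g_k(t)\le1,\ k=1,\dots,K\big)\ge p.$$

We assume that the distributions in $\mathcal F_0$ have nonnegative means. The objective is then convex in $r$, and the difficulty lies in the constraint. All the joint reformulations of Liu et al. (2019) assume independent rows, so that the probability factorizes.

This paper shows that convexity does not require independence. It suffices that the coefficients be strongly log-concave and bounded away from zero, that their relative fluctuations be moderate compared with $p$, and that no single row contain a degenerate negative correlation. Theorem 1 makes this precise and places no condition on the correlations between rows.

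For instance, take up to 999 jointly normal coefficients with positive means, standard deviations of at most 10% of the means, and nonnegative correlations inside each row. After conditioning on an event of probability at least $1-1.3\cdot10^{-9}$, problem $(JSGP)$ is convex for every $p\in[0.95,1)$. Without the conditioning, convexity can fail at every level $p\in[1/2,1)$.

## 2 Literature review

Dupačová (2009) treated individual chance constraints in geometric programs with normal coefficients. Liu et al. (2016) treated joint constraints with independent normal rows. Liu et al. (2019, Theorem 5 and Lemma 1) added a Kullback–Leibler ball. They obtained convexity when the adjusted level is at least $\Phi(1)$ and the covariances are nonnegative, where $\Phi$ is the standard normal distribution function. Their result needs neither truncation nor a bound on the variances, so Theorem 1 does not contain it. Valli et al. (2026) studied algorithms for moment-based uncertainty sets.

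Dependence has mostly been modelled by a copula that does not vary with the decision; see Henrion and Strugarek (2011), Shiraz et al. (2021) and Nguyen et al. (2023). For jointly normal coefficients, however, the correlation between two rows generally does vary with $t$. Prékopa (1974) proved convexity for normal matrices with proportional cross-covariances. Convexity at high levels was established by Henrion and Strugarek (2008) and Zhang and Lisser (2026) under independence, and by van Ackooij and Malick (2019) for elliptical vectors under a generalized concavity condition. We know of no earlier convexity theorem for posynomial rows with normal coefficients and unrestricted cross-covariances.

The theorem of Prékopa (1973) does not apply directly, because $c\,e^{\rho}$ is not quasi-convex in $(c,\rho)$. It does apply if $\log c$ has a log-concave density. For a normal vector with mean $\mu$ and covariance $\Gamma$, that requires $\Gamma^{-1}+\operatorname{diag}\big((\Gamma^{-1}(c-\mu))_i/c_i\big)\succeq0$. This can fail at typical points when $\Gamma$ is ill-conditioned, and there is no density when $\Gamma$ is singular.

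Our proof adapts several known techniques.

- The reduction to a variance inequality goes back to Brascamp and Lieb (1976). We use the $L^2$ method in the form given by Cordero-Erausquin et al. (2004).
- Hosle et al. (2021) combined that method with boundary estimates to prove a Gaussian logarithmic Brunn–Minkowski inequality for symmetric sets of inradius of order $\sqrt n$. That inequality, and the general symmetric one announced by OpenAI (2026), concern symmetric sets with fixed facet normals. Our polyhedra are not symmetric, and their normals rotate with $t$.
- Lemma 2 uses the argument of Bobkov and Ledoux (2000). It is related to the trace inequalities of Maggi and Villani (2005).
- Lemma 1 is related to the perimeter bound of Nazarov (2003) and the anti-concentration bounds of Chernozhukov et al. (2015).

## 3 Reference distributions with dependent rows

Write $\rho^k_i=\sum_j a^k_{ij}r_j$ and $w^k_i=e^{\rho^k_i}$, so that $g_k(t)=(c^k)^\top w^k$. We treat $\rho\in\mathbb R^N$ as a free variable and add offsets $h\in\mathbb R^K$, which are needed in Section 4.2. The probability function is

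$$\Psi(\rho,h)=\mathbb P_{F^0}\big((c^k)^\top w^k+h_k\le 1,\ k=1,\dots,K\big).$$

### 3.1 Strongly log-concave case

**Assumption 1.** The vector $\xi\in\mathbb R^n$ has a distribution $\nu$ with density $f=e^{-V}$. Let $\bar c^k(x)=\mu^k+L^kx$ for $k=1,\dots,K$.

1. $V$ is $C^\infty$ and $\nabla^2V\succeq I$.
2. Each scale matrix $\Gamma^k=L^k(L^k)^\top$ is nonzero, and is either entrywise nonnegative or nonsingular.
3. For some $\ell\in\mathbb R^N_{++}$, the set $\Xi=\{x:\bar c(x)\ge \ell\}$ has probability $\theta=\nu(\Xi)>0$, and $F^0$ is the law of $\bar c(\xi)$ given $\xi\in\Xi$.

The cross matrices $L^k(L^l)^\top$, $k\ne l$, are arbitrary. Deterministic rows can be kept outside the chance constraint.

Let $|\Gamma^k|$ be the entrywise absolute value of $\Gamma^k$. Put $D^k=I$ if $\Gamma^k$ is entrywise nonnegative, and $D^k=|\Gamma^k|(\Gamma^k)^{-1}$ otherwise. In both cases $D^k\Gamma^k=|\Gamma^k|$. With $e_i$ the $i$th unit vector, define

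$$m^k_i=\frac{(D^kL^k)^\top e_i}{\ell^k_i},\qquad Z=\max\Big\{0,\ \max_{k,i}\,(m^k_i)^\top\nabla V(\xi)\Big\},\qquad \varsigma=\max_{k,i}\|m_i^k\|_2,$$

$$\Theta(q)=(N+1)\,\Phi\Big(\Phi^{-1}\Big(\frac q{N+1}\Big)+2\varsigma\Big).$$

The expectation $\mathbb EZ$ is taken under $\nu$. We call $p\in(0,1)$ *admissible* if one of the following holds:

$$\text{(A)}\quad p>\frac{2}{1-e^{-2}}\cdot\frac{\mathbb EZ}{\theta};\qquad\qquad \text{(B)}\quad \xi\text{ is standard normal and }\ \Theta(1-\theta p)<1-e^{-2}.$$

Here $2/(1-e^{-2})<2.32$. The admissible levels form an interval $(p_*,1)$, which may be empty.

**Theorem 1.** *Given Assumption 1, let $p$ be admissible. Then the set $\{(\rho,h):\Psi(\rho,h)\ge p\}$ is convex, and $\log\Psi$ is concave on it. In particular, $(JSGP)$ is a convex program in $r=\log t$.*

The proof uses three lemmas. The first bounds the probability lost when a convex set is eroded. Enumerate the vectors $m^k_i$ as $m_1,\dots,m_N$, put $m_0=0$, and let $\mathcal M$ be the convex hull of $m_0,\dots,m_N$. For a closed convex set $A$, let $A_\tau=\{x:x+\tau\mathcal M\subset A\}$.

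**Lemma 1.** *We have $\nu(A_2)\ge\nu(A)-2\,\mathbb EZ$. If $\xi$ is standard normal, we also have $\nu(A_2)\ge1-\Theta(1-\nu(A))$.*

*Proof.* We may assume that $A$ is nonempty. Let $d$ be the distance to $A$, which is a convex function. For $x\notin A_\tau$, let $j(x)$ be the smallest index that maximizes $d(x+\tau m_j)$, and put $T(x)=x+\tau m_{j(x)}$. Then $T(x)\notin A$.

The map $T$ is injective. Indeed, suppose that $T(x)=T(x')=y$ with $i=j(x)<j=j(x')$, and put $v=\tau(m_j-m_i)$. The choice of $i$ gives $d(y+v)\le d(y)$. The choice of $j$ gives $d(y-v)<d(y)$. This contradicts the convexity of $d$.

Hence the complement of $A_\tau$ is the union of sets $B_j-\tau m_j$, where $B_0,\dots,B_N$ are disjoint Borel subsets of the complement of $A$. Therefore

$$\nu(A)-\nu(A_\tau)\le\Delta(\tau):=\int_{\mathbb R^n}\Big(\max_{0\le j\le N} f(y-\tau m_j)-f(y)\Big)dy .$$

The function $f$ is unimodal on lines and has Gaussian decay, so $\nabla f$ is integrable. Thus $(f(\cdot-\tau m)-f)/\tau\to f\,m^\top\nabla V$ in $L^1$, and $\Delta(\tau)/\tau\to\mathbb EZ$ as $\tau\downarrow0$. The bound $\Delta$ does not depend on $A$, and $(A_\sigma)_\tau=A_{\sigma+\tau}$. Eroding in $l$ equal steps gives $\nu(A)-\nu(A_2)\le l\,\Delta(2/l)$, which tends to $2\,\mathbb EZ$.

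In the normal case, take $\tau=2$. The Neyman–Pearson lemma gives $\nu(B_j-2m_j)\le\Phi(\Phi^{-1}(\nu(B_j))+2\varsigma)$. The right side is increasing and concave in $\nu(B_j)$. Summing over $j$ and applying Jensen's inequality gives the second bound. $\square$

For the next two lemmas, a *penalty* is a convex $C^\infty$ function $U$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has bounded $U'$ and $U''$. Fix a penalty $U$, a smooth convex function $W\ge0$, affine functions $G_k$ with gradients $y_k$, and numbers $\omega_k>0$. Put

$$H_\tau(x)=V(x)+W(x)+\sum_{k=1}^KU\big(G_k(x)+2\tau\omega_k\big),\qquad \Omega=\sum_{k=1}^K\omega_kU'(G_k).$$

Let $\pi$ be the probability measure proportional to $e^{-H_0}dx$. Both lemmas assume

$$\int e^{-H_1}dx\ \ge\ e^{-2}\int e^{-H_0}dx. \tag{1}$$

**Lemma 2.** *If (1) holds, then $\mathbb E_\pi[\Omega\,\chi^2]\le\mathbb E_\pi[\|\nabla\chi\|^2+\chi^2]$ for every $\chi\in C_c^\infty(\mathbb R^n)$.*

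*Proof.* Fix $\delta>0$ and let $\psi=\log(\chi^2+\delta)$. This function and its first two derivatives are bounded, say $\nabla^2\psi\preceq CI$ with $C\ge1$. Let $0<\tau<1/C$ and $z=(1-\tau)x+\tau y$. Since $\nabla^2V\succeq I$ and the other terms of $H_\tau$ are jointly convex in $(x,\tau)$,

$$H_\tau(z)\le(1-\tau)H_0(x)+\tau H_1(y)-\frac{1-\tau}{2\tau}\|x-z\|^2 .$$

Taylor's formula at $z$, followed by maximization over $x$, gives

$$(1-\tau)\Big(\psi(x)-\frac{\|x-z\|^2}{2\tau}\Big)\le\psi_\tau(z):=(1-\tau)\Big(\psi(z)+\frac{\tau\|\nabla\psi(z)\|^2}{2(1-C\tau)}\Big).$$

Together these yield $(\psi_\tau-H_\tau)(z)\ge(1-\tau)(\psi-H_0)(x)-\tau H_1(y)$ for all $x,y$. This is the hypothesis of the Prékopa–Leindler inequality (Prékopa, 1973), whose conclusion is

$$\log\int e^{\psi_\tau-H_\tau}\ \ge\ (1-\tau)\log\int e^{\psi-H_0}+\tau\log\int e^{-H_1}.$$

The two sides agree at $\tau=0$, so we may compare their right derivatives there. Differentiation under the integral is valid because $\psi$, $\nabla\psi$ and $U'$ are bounded. Let $\tilde\pi$ be the probability measure proportional to $e^\psi\pi$. Using (1), we obtain

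$$\mathbb E_{\tilde\pi}\Big[-\psi+\tfrac12\|\nabla\psi\|^2-2\Omega\Big]\ge-2-\log\mathbb E_\pi e^\psi .$$

The quantity $\mathbb E_{\tilde\pi}\psi-\log\mathbb E_\pi e^\psi$ is the relative entropy of $\tilde\pi$ with respect to $\pi$, so it is nonnegative. Hence $\mathbb E_{\tilde\pi}\Omega\le\frac14\mathbb E_{\tilde\pi}\|\nabla\psi\|^2+1$. Multiply by $\mathbb E_\pi e^\psi$, use $e^\psi\|\nabla\psi\|^2\le4\|\nabla\chi\|^2$, and let $\delta\downarrow0$. $\square$

**Lemma 3.** *If (1) holds, then for all affine functions $S_k$ with gradients $z_k$,*

$$\operatorname{Var}_\pi\Big(\sum_kU'(G_k)S_k\Big)\le\mathbb E_\pi\sum_k\Big(U''(G_k)S_k^2+U'(G_k)\frac{\|z_k\|^2}{\omega_k}\Big). \tag{2}$$

*Proof.* Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla H_0^\top\nabla u$. The functions $\mathcal Lu$ with $u\in C^\infty_c$ are dense among the mean-zero functions of $L^2(\pi)$. Indeed, a function $Y$ orthogonal to all of them solves $\mathcal LY=0$, and is smooth by elliptic regularity. Then $\mathbb E_\pi\|\nabla(\chi Y)\|^2=\mathbb E_\pi[Y^2\|\nabla\chi\|^2]$ for every cutoff $\chi$, which forces $Y$ to be constant.

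Put $X=\sum_kU'(G_k)S_k$. Density and integration by parts give

$$\operatorname{Var}_\pi X=\sup_{u\in C_c^\infty}\mathbb E_\pi\big[2\nabla X^\top\nabla u-(\mathcal Lu)^2\big].$$

Bochner's identity states that $\mathbb E_\pi(\mathcal Lu)^2=\mathbb E_\pi[\|\nabla^2u\|_F^2+\nabla u^\top\nabla^2H_0\nabla u]$. We have $\nabla^2H_0\succeq I+\sum_kU''(G_k)y_ky_k^\top$. Apply Lemma 2 to each $\chi=\partial_iu$ and sum over $i$. This gives

$$\mathbb E_\pi(\mathcal Lu)^2\ge\mathbb E_\pi\sum_k\Big(U''(G_k)(y_k^\top\nabla u)^2+U'(G_k)\,\omega_k\|\nabla u\|^2\Big).$$

Also $\nabla X=\sum_k\big(U''(G_k)S_ky_k+U'(G_k)z_k\big)$. Since $U',U''\ge0$, inequality (2) follows from

$$2S_k\,y_k^\top\nabla u-(y_k^\top\nabla u)^2\le S_k^2,\qquad 2z_k^\top\nabla u-\omega_k\|\nabla u\|^2\le\|z_k\|^2/\omega_k.\qquad\square$$

*Proof of Theorem 1.* For given $(\rho,h)$, put

$$G_k(x)=\bar c^k(x)^\top w^k+h_k-1,\qquad \omega_k=\omega_k(\rho)=\max_i\frac{(|\Gamma^k|w^k)_i}{\ell^k_i}.$$

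By Assumption 1, $\omega_k>0$ and $y_k=(L^k)^\top w^k\ne0$. The sets $\{G_k=0\}$ therefore have probability zero, and $\Psi$ is continuous. Choose an admissible $p'<p$.

*Step 1: the rows can be tightened.* We claim that

$$\Psi(\rho,h)\ge p'\quad\Longrightarrow\quad\Psi(\rho,h+2\omega(\rho))>e^{-2}\,\Psi(\rho,h). \tag{3}$$

Let $A=\{x\in\Xi:G_k(x)\le0\text{ for all }k\}$, so that $\nu(A)=\theta\Psi(\rho,h)$. By construction, $y_k^\top m^k_i=(|\Gamma^k|w^k)_i/\ell^k_i$. Every $x\in A_2$ lies in $\Xi$ and satisfies $G_k(x+2m^k_i)\le0$ for all $k,i$. It therefore satisfies $G_k(x)+2\omega_k\le0$ for all $k$. Hence $\theta\Psi(\rho,h+2\omega)\ge\nu(A_2)$.

Under (A), Lemma 1 gives $\nu(A_2)\ge\nu(A)-2\mathbb EZ>e^{-2}\nu(A)$. Under (B), it gives $\nu(A_2)\ge1-\Theta(1-\theta p')>e^{-2}\ge e^{-2}\nu(A)$. This proves (3).

*Step 2: concavity on segments.* Consider a compact segment $(\rho(s),h(s))$ on which $\Psi\ge p'$. Fix a penalty $U_1$ and define

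$$\Psi_j(\rho,h)=\frac1\theta\int_\Xi\exp\Big(-j\sum_kU_1(G_k)\Big)d\nu .$$

These continuous functions decrease to $\Psi$. By Dini's theorem, the convergence is uniform on compact sets. So for all large $j$, the strict inequality in (3) holds for $\Psi_j$ at every point of the segment.

Fix such a $j$ and a point of the segment, and put $U=jU_1$. Take $W=l\sum_{k,i}U_1(\ell^k_i-\bar c^k_i)$. As $l\to\infty$, $e^{-W}$ decreases to the indicator of $\Xi$, so (1) holds for large $l$. By Lemma 3 and dominated convergence, (2) holds for the probability measure $\pi$ proportional to $\mathbf 1_\Xi\exp(-\sum_kU(G_k))\,\nu$.

Let dots denote derivatives in $s$, and let $b=\dot\rho$. The function $\dot G_k$ is affine in $x$, with gradient $z_k=(L^k)^\top(b^k_iw^k_i)_i$. On $\Xi$,

$$\ddot G_k=\sum_i(b^k_i)^2w^k_i\,\bar c^k_i(x)\ge\sum_i(b^k_i)^2w^k_i\,\ell^k_i .$$

Using $2|b^k_ib^k_{i'}|\le (b^k_i)^2+(b^k_{i'})^2$, we obtain on $\Xi$

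$$\|z_k\|^2=\sum_{i,i'}b^k_ib^k_{i'}w^k_iw^k_{i'}\Gamma^k_{ii'}\le\sum_i(b^k_i)^2w^k_i(|\Gamma^k|w^k)_i\le\omega_k\ddot G_k. \tag{4}$$

Now differentiate under the integral, and apply (2) with $S_k=\dot G_k$ and then (4):

$$\begin{aligned}\frac{d^2}{ds^2}\log\Psi_j&=\operatorname{Var}_\pi\Big(\sum_kU'(G_k)\dot G_k\Big)-\mathbb E_\pi\sum_k\Big(U''(G_k)\dot G_k^2+U'(G_k)\ddot G_k\Big)\\&\le\mathbb E_\pi\sum_kU'(G_k)\Big(\frac{\|z_k\|^2}{\omega_k}-\ddot G_k\Big)\le0 .\end{aligned}$$

Letting $j\to\infty$ shows that $\log\Psi$ is concave on the segment.

*Step 3: convexity of the level set.* Take a segment $(\rho(s),h(s))$, $0\le s\le 1$, whose endpoints satisfy $\Psi\ge p$. For $\tau\ge0$, let $\lambda(\tau)=\min_s\Psi(\rho(s),h(s)-\tau\mathbf 1)$. This function is continuous and tends to 1 as $\tau\to\infty$.

The shifted endpoints still satisfy $\Psi\ge p$. Whenever $\lambda(\tau)\ge p'$, Step 2 therefore gives $\lambda(\tau)\ge p$. Thus $\lambda$ takes no value in $[p',p)$, and by continuity $\lambda(0)\ge p$. The level set is convex, and Step 2 gives concavity on it. Finally, $\rho$ is linear in $r$. $\square$

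### 3.2 Normal case

Suppose that $\xi$ is standard normal and that covariances inside each row are nonnegative. Write $\sigma^k_i$ for the standard deviation of $\bar c^k_i(\xi)$. Then

$$Z=\max_{k,i}\frac{(\bar c^k_i(\xi)-\mu^k_i)_+}{\ell^k_i},\qquad\varsigma=\max_{k,i}\frac{\sigma^k_i}{\ell^k_i},\qquad \mathbb EZ\le\varsigma\sqrt{2\log(N+1)} .$$

The dimension and the number of rows do not appear explicitly in (A). The bound on $\mathbb EZ$ holds for all cross-covariances, including singular ones.

Theorem 1 also describes the untruncated model. Let $\bar\Psi$ be the probability function of $\bar c(\xi)$ without conditioning.

**Corollary 1.** *Given Assumption 1, let $p<\theta$ be admissible. Then the convex hull of $\{\bar\Psi\ge p+1-\theta\}$ is contained in $\{\bar\Psi\ge p\}$.*

*Proof.* We have $\theta\Psi\le\bar\Psi\le\theta\Psi+1-\theta$. So the convex set $\{\Psi\ge p/\theta\}$ lies between the two level sets. $\square$

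## 4 Uncertainty sets around a dependent reference distribution

### 4.1 Kullback–Leibler case

**Assumption 2.** $F^0$ satisfies Assumption 1, and $\mathcal F=\{F:D_{KL}(F\|F^0)\le\kappa\}$ with $\kappa>0$.

**Theorem 2.** *Given Assumption 2, let*

$$\hat p=\inf_{0<x<1}\frac{1-e^{-\kappa}x^{p}}{1-x}.$$

*If $\hat p$ is admissible, and in particular if $p$ is, then $(JRGP)$ is a convex program in $r$.*

*Proof.* Jiang and Guan (2016, Theorem 1 and Proposition 4) show that an event has probability at least $p$ under every $F\in\mathcal F$ if and only if it has probability at least $\hat p$ under $F^0$. Moreover $p\le\hat p<1$. Apply Theorem 1 at level $\hat p$. $\square$

### 4.2 Wasserstein case

**Assumption 3.** $F^0$ satisfies Assumption 1. The set $\mathcal F$ consists of the distributions on $\mathbb R^N_+$ within $q$-Wasserstein distance $\kappa>0$ of $F^0$, where $1\le q<\infty$. The underlying norm depends only on the absolute values of the coordinates.

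Let $\beta_k(\rho)$ be the dual norm of $w^k$, extended by zeros to $\mathbb R^N$.

**Theorem 3.** *Given Assumption 3, the constraint of $(JRGP)$ is equivalent to*

$$J(\rho):=\int_{\mathbb R}q\,e^{qv}\Big(\Psi\big(\rho,e^v\beta(\rho)\big)-p\Big)_+dv\ \ge\ \kappa^q. \tag{5}$$

*If $p$ is admissible, then $J$ is log-concave and $(JRGP)$ is a convex program in $r$.*

Reformulations through the distance to the unsafe set are due to Xie (2021) and Chen et al. (2024). Shen and Jiang (2021) combined them with log-concavity for random right-hand sides.

*Proof.* The distance from $c$ to the open set where some row is violated is

$$d(c)=\min_k\frac{\big(1-(c^k)^\top w^k\big)_+}{\beta_k}.$$

It can be approached by adding a nonnegative vector to $c$. Let $Q$ be the quantile function of $d(c)$ under $F^0$, and put $C(\alpha)=\int_0^\alpha Q(u)^qdu$. This is the infimal cost of moving mass $\alpha$ into the violated set. It is continuous and convex, with $C(0)=0$.

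If $C(\epsilon)<\kappa^q$, then $C(\alpha)<\kappa^q$ for some $\alpha>\epsilon$, and the chance constraint fails. Conversely, suppose that some $F\in\mathcal F$ violates the rows with probability $\alpha>\epsilon$. Then $C(\epsilon)\le(\epsilon/\alpha)C(\alpha)<\kappa^q$. The constraint is therefore equivalent to $C(\epsilon)\ge\kappa^q$. By Fubini's theorem,

$$C(\epsilon)=\int_0^\infty q\tau^{q-1}\big(\mathbb P_{F^0}(d>\tau)-p\big)_+d\tau .$$

Since $\mathbb P_{F^0}(d>\tau)=\Psi(\rho,\tau\beta(\rho))$, the substitution $\tau=e^v$ gives (5).

The map $z\mapsto\log(e^z-p)$ is increasing and concave on $(\log p,\infty)$. By Theorem 1, $(\Psi-p)_+$ is thus log-concave on the whole space. It is also nonincreasing in $h$. The dual norm is convex and monotone on $\mathbb R^N_+$, so each $e^v\beta_k(\rho)$ is convex in $(\rho,v)$. Hence the integrand in (5) is log-concave in $(\rho,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), which finishes the proof. $\square$

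## 5 Solution in polynomial time

We now let $g_0$ be a given posynomial and add bounds $|r_j|\le R$ to $(JSGP)$. We count samples from $F^0$ and real arithmetic operations, including $\exp$ and $\log$. Put $a=\max|a^k_{ij}|$ and $\Lambda=\max_{k,i}\mathbb E_{F^0}[c^k_i]/\ell^k_i$.

**Theorem 4.** *Given Assumption 1, let $p$ be admissible, and suppose that the bounded problem is feasible with optimal value $g^*$. For $\delta,\eta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\eta$, a point $t$ within the bounds such that*

$$g_0(t)\le e^\delta g^*,\qquad\mathbb P_{F^0}\big(g_k(t)\le e^\delta,\ k=1,\dots,K\big)\ge p .$$

*Its cost is polynomial in $N$, $I_0$, $M$, $a$, $R$, $\log\Lambda$, $1/p$, $1/(1-p)$, $1/\delta$ and $\log(1/\eta)$.*

*Proof.* Let $\Pi(\tau)=\Psi(\rho-\tau\mathbf 1,0)$ be the distribution function of $\log\max_{k\ge1}g_k(t)$, and let $v(r)$ be its lower $p$-quantile. By Theorem 1, $v$ has a convex epigraph. It is $aM$-Lipschitz in the maximum norm, because $c\ge0$.

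We first show that $v$ can be estimated. Since $c\ge\ell$, we have $e^v\ge\max_k(\ell^k)^\top w^k$. Markov's inequality then gives $\Pi(v+B)\ge(1+p)/2$ for $B=\log(2K\Lambda/(1-p))$. By Theorem 1, $\log\Pi$ is concave on $[v,\infty)$, so for $0<\gamma\le1$,

$$\Pi(v+\gamma B)\ge p\Big(\frac{1+p}{2p}\Big)^{\gamma}\ge p+2\zeta,\qquad\zeta:=\frac{\gamma p(1-p)}4 .$$

Also $\Pi(v)=p$. By Hoeffding's inequality, the empirical $(p+\zeta)$-quantile of $O(\zeta^{-2}\log(1/\eta'))$ samples lies in $[v,v+\gamma B]$ with probability at least $1-\eta'$.

A convex Lipschitz function that can be evaluated to any inverse-polynomial accuracy can be minimized on a box to accuracy $\delta$ at polynomial cost, by a standard argument (Nemirovski and Yudin, 1983). Average the function over a small cube. The partial derivatives of the average are expectations of bounded difference quotients, so they can be estimated by sampling. Then run the projected gradient method with these estimates.

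Apply this to $\max\{v(r),\log g_0(e^r)-\alpha\}$ for each $\alpha$ in a $\delta$-grid covering the range of $\log g_0$ on the box. For $\alpha\in[\log g^*,\log g^*+\delta]$, the computed point has $v\le\delta$ and $\log g_0\le\log g^*+2\delta$. Estimate $v$ within $\delta$ at all computed points. Among those with estimate at most $2\delta$, return the one with the smallest $g_0$. It has $v\le3\delta$ and $\log g_0\le\log g^*+2\delta$. Replace $\delta$ by $\delta/3$, and choose $\eta'$ by a union bound. $\square$

Using the level $\hat p$ in place of $p$ gives the same result for the Kullback–Leibler constraint.

## 6 Numerical illustrations and counterexamples

### 6.1 Admissible levels for normal coefficients

Table 1 evaluates (B) for normal coefficients with nonnegative covariances inside each row and arbitrary covariances between rows. The mass $1-\theta$ is bounded by a union bound. Every value in the last column is below $1-e^{-2}\approx0.865$.

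**Table 1:** Levels at which $(JSGP)$ is convex.

| $\sigma^k_i/\mu^k_i$ at most | $N$ at most | $\ell$ | $1-\theta$ at most | $p$ at least | $\Theta(1-\theta p)$ at most |
|---|---|---|---|---|---|
| 0.20 | 9 | $0.4\mu$ | $1.22\cdot10^{-2}$ | 0.95 | 0.67 |
| 0.10 | 999 | $0.3\mu$ | $1.3\cdot10^{-9}$ | 0.95 | 0.64 |
| 0.05 | 999,999 | $0.5\mu$ | $10^{-17}$ | 0.75 | 0.70 |

### 6.2 Sharpness of the threshold

Let $\xi$ be standard normal and $\sigma>0$ small. Consider the two rows

$$(1+\sigma\xi)\,t_1^{-1}\le1,\qquad(1-\sigma\xi)\,t_2^{-1}\le1, \tag{6}$$

with both lower bounds equal to $1-\sqrt\sigma$. As $\sigma\downarrow0$, we have $\theta\to1$ and $\mathbb EZ\sim\sigma\sqrt{2/\pi}$.

Put $t=(e^{u+s},e^{u-s})$ and $b=(e^u-1)/\sigma$. For $0<b<\sigma^{-1/2}$ and small $s$,

$$\theta\Psi=\Phi\Big(\frac{e^{u+s}-1}\sigma\Big)+\Phi\Big(\frac{e^{u-s}-1}\sigma\Big)-1 .$$

This function is even in $s$. Its second derivative at $s=0$ has the sign of $1-b(b+1/\sigma)$, so it is positive for $b<b_*$, where $b_*\sim\sigma$.

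Take any $p\in\big(0,(2\Phi(b_*)-1)/\theta\big)$, and choose $u$ so that $\Psi=p$ at $s=0$. Then $\Psi>p$ at $\pm s$ for small $s\neq0$. Decreasing $u$ slightly leaves two feasible points whose midpoint is infeasible. Since $(2\Phi(b_*)-1)/\theta\sim\mathbb EZ/\theta$, the constant in (A) cannot be replaced by any number below 1.

### 6.3 Effect of dropping an assumption

In each example below, the relative fluctuations can be made arbitrarily small.

*Log-concavity without strong log-concavity.* In (6), let $\xi$ be uniform on $[-1,1]$, with $\sigma<1$. For $1<e^u<1+\sigma$ and small $s$, the probability is $(e^u\cosh s-1)/\sigma$. The argument of Section 6.2 shows that the feasible set is nonconvex for every $p\in(0,1)$.

*Degenerate negative correlation inside a row.* Let $\xi_1,\xi_2$ be independent, symmetrically truncated normal variables with distribution function $\tilde\Phi$. Consider

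$$\tfrac12(1+\sigma\xi_k)\,t_k^{1-\alpha}+\tfrac12(1-\sigma\xi_k)\,t_k^{-1-\alpha}\le1,\qquad k=1,2 .$$

Row $k$ holds surely at $r_k=0$. Its probability tends to $\tilde\Phi(\alpha/\sigma)$ as $r_k\downarrow0$. Given $p\in(0,1)$, choose $\alpha$ with $\tilde\Phi(\alpha/\sigma)^2<p<\tilde\Phi(\alpha/\sigma)$. For small $u>0$, the points $r=(u,0)$ and $r=(0,u)$ are feasible, but their midpoint is not.

*No truncation.* Let $c_0,c_1$ be independent, nondegenerate normal variables with positive means. Consider

$$(c_0+2c_1)\,t_1\le1,\qquad\Big(c_0+c_1\frac{t_2+t_2^{-1}}2\Big)t_1\le1 .$$

All covariances between coefficients are nonnegative. With $t_2=e^s$, the system reads $c_0+\max\{2c_1,c_1\cosh s\}\le1/t_1$. Since $1<\cosh1<2$, moving from $s=0$ to $s=\pm1$ lowers the left side when $c_1<0$ and leaves it unchanged otherwise. The probability is thus strictly larger at $s=\pm1$ than at $s=0$. For any $p\in[1/2,1)$, choose $t_1$ so that it equals $p$ at $s=\pm1$. The midpoint $s=0$ is then infeasible.

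## Conclusion

Under Assumption 1 and above an explicit probability level, joint chance constrained geometric programs are convex whatever the correlations between their rows. The same holds under Kullback–Leibler and Wasserstein ambiguity. Each part of Assumption 1 is needed, and the best constant in (A) lies between 1 and 2.32. Its exact value remains open, as do extensions to heavy-tailed coefficients and to random exponents.
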